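# From Testing to Estimation with Polynomial Loss: A Subsampling Theorem for Relational Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Deciding whether a network belongs to a model class, and estimating how well the best member of the class fits it, are the realizable and agnostic forms of one question. For dense graphs, Fischer and Newman showed that a vertex sample of constant size answers the second whenever one answers the first. The best known general conversion has a doubly exponential loss, and it has been open whether a polynomial loss is possible. We prove that it is. If a graph property can be $\varepsilon$-tested from $q$ vertices, then the distance to it can be estimated within $2\varepsilon$ from $\tilde O(q^{10}+q^6/\varepsilon^4)$ vertices. The loss is also polynomial for hypergraphs of any fixed uniformity and for nondeterministic testers. These results follow from a subsampling theorem for optimization problems whose variables sit on edges. The same theorem shows that an adversary who edits a network after seeing the sample is equivalent, up to a polynomial increase in sample size, to one who edits it beforehand. For graphs, the gap between the two adversaries decays as $m^{-1/4}$ in the sample size $m$, and we prove that this rate is optimal up to logarithmic factors.

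## 1 Introduction

Property testing (Goldreich et al., 1998) studies a question that comes before learning: does a hypothesis class contain the target at all? For network data the target is a graph, the class is a graph property, and the tester sees the subgraph induced by a few random vertices. Real networks seldom belong to a class exactly. The more useful quantity is the error of the best hypothesis in the class, which is the edit distance from the graph to the property. Approximating it is known as distance estimation or tolerant testing (Parnas et al., 2006).

For general Boolean properties, testability does not imply estimability (Fischer and Fortnow, 2006). For dense graphs it does, by a theorem of Fischer and Newman (2007). Their proof has a tower-type loss in sample size. Gishboliner et al. (2023) reduced the loss to a double exponential, and to a single exponential for hereditary properties. The problem that motivates their work, whether the loss can be made polynomial, was left open in both cases.

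We solve this problem with a simple estimator. It samples $m$ vertices and reports the least fraction of pairs that must be edited before the tester accepts the sample. The difficulty is overfitting. The estimator chooses about $m^2$ bits after seeing only $m$ independent vertices, so a union bound over its choices gives nothing.

Our analysis converts any solution on the sample into a solution on the population. It repeatedly removes a little weight from the sampled vertices and inserts population vertices, each of which picks its own edges optimally. Picking the edges of one vertex is a simpler problem, with one variable for every other vertex. By induction, its value can be read from a small random piece of the current solution. A small piece carries few bits, so that value cannot be much larger on sampled vertices than on fresh ones. The argument uses no regularity lemma, and it applies to relations on any fixed number of vertices.

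## 2 Related Work

Results on subsampling can be arranged by what an optimizer who sees the sample is allowed to choose. In the most studied case it chooses one label for each vertex. This is the setting of dense constraint satisfaction (Alon et al., 2003; Mathieu and Schudy, 2008). Bernasconi et al. (2026) give a subsampling theorem that is polynomial in the arity and polylogarithmic in the alphabet size. Bei and Wu (2026) show that $O(\varepsilon^{-2})$ variables suffice when both are fixed; see also Bender and Krauthgamer (2026) for Max-Cut.

Corruption of independent data points is of the same kind, since the adversary makes one choice for each point. Answering a question of Blanc et al. (2022), Blanc and Valiant (2025) proved that subsampling reduces a sample-adaptive adversary to an oblivious one. For an $n$-point algorithm and $d$ possible corruptions per point, they use $O(n^4\log^2 d/\varepsilon^4)$ points. Their theorem does not cover edge edits, because the edges among sampled vertices are not independent observations.

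The next case, in which the optimizer labels pairs or larger tuples, is the subject of this paper. General results here have relied on regular partitions or graph limits. For distance estimation, Hoppen et al. (2021) obtained a doubly exponential loss for hereditary properties, and Fiat and Ron (2021) obtained polynomial estimators for several particular properties. Joos et al. (2017) extended the Fischer–Newman theorem to hypergraphs. Lovász and Vesztergombi (2013) proved that a graph property is testable whenever it has a testable edge-coloring certificate. Their proof gives no bound. Gishboliner and Shapira (2014) gave a tower-type bound, and Karpinski and Markó (2014) a triply exponential one. Gishboliner and Shapira (2025) survey quantitative questions in this area.

Several of our tools come from earlier work. Placing vertices greedily appears in Mathieu and Schudy (2008), and our replacement step resembles a step of Frank and Wolfe (1956). Symmetrization for sample-dependent classes is developed by Foster et al. (2019). Audibert and Bousquet (2007) combine change of measure with chaining. Our lower bound adapts the row-fingerprinting protocol of Chakrabarti et al. (2009), and it treats a dense optimization problem as a proof system, as do Aaronson et al. (2014).

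## 3 Problem Descriptions

An *$r$-graph* on $[N]$ is a set of $r$-element subsets of $[N]$, so graphs are the case $r=2$. We write $\operatorname{dist}(G,G')=|G\triangle G'|/\binom Nr$. A *property* $\mathcal P$ is a nonempty set of $r$-graphs on $[N]$, and $\operatorname{dist}(G,\mathcal P)$ is the distance to its nearest member. For $x\in[N]^m$, the sampled $r$-graph $G_x$ on $[m]$ contains $\{i_1,\dots,i_r\}$ exactly when $\{x_{i_1},\dots,x_{i_r}\}\in G$.

Algorithms know $N$, but none of our bounds depends on it. The symbol $C_r$ denotes a constant that depends only on $r$ and may change between occurrences. The notation $\tilde O$ hides such constants and polylogarithmic factors.

The first problem is *Distance Estimation*. An $\varepsilon$-tester with $q\ge r$ vertices inspects the $r$-graph induced by $q$ distinct random vertices. It accepts with probability at least $2/3$ if $G\in\mathcal P$, and at most $1/3$ if $\operatorname{dist}(G,\mathcal P)>\varepsilon$. For graph properties closed under isomorphism, any tester making $Q$ adaptive queries can be put in this form with $q=2Q$ (Goldreich and Trevisan, 2003). Given a tester, we want to estimate $\operatorname{dist}(G,\mathcal P)$ within $O(\varepsilon)$ from $\operatorname{poly}(q,1/\varepsilon)$ vertices.

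In *Nondeterministic Testing*, the tester does not inspect $G$. It inspects a certificate, which is a coloring of the ordered $r$-tuples in which certain colors mark the edges of $G$. Members of $\mathcal P$ must have a certificate that is usually accepted, and every certificate of a far $r$-graph must usually be rejected. We want to test $\mathcal P$ without a certificate.

In *Adaptive Edge Corruption*, we have a population $G$, a budget $\eta$, and an $r$-graph $\mathcal A$ of sets that may be flipped. Taking $\mathcal A$ to be all sets allows arbitrary edits, and taking $\mathcal A=G$ allows only deletions. A statistical test on $n\ge r$ vertices accepts with probability $f(x,F)$, where $x\in[N]^n$ lists the vertices and $F$ is the observed $r$-graph on $[n]$. The dependence on $x$ lets the test use vertex attributes.

An oblivious adversary edits the population. An adaptive adversary edits a sample of $m$ vertices, from which $n$ are then drawn for the test. The highest acceptance probabilities that they can force are

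$$\mathrm{Obl}=\max_{E\subseteq\mathcal A,\ |E|\le\eta\binom Nr}\ \mathbb E_i\, f\big(i,(G\triangle E)_i\big),$$

$$\mathrm{Ad}_m=\mathbb E_{x\sim[N]^m}\ \max_{E\subseteq\mathcal A_x,\ |E|\le\eta\binom mr}\ \mathbb E_i\, f\big(x_i,(G_x\triangle E)_i\big).$$

Here $i$ is a uniform tuple of $n$ distinct elements of $[N]$ or $[m]$, respectively, and $x_i=(x_{i_1},\dots,x_{i_n})$. We want the two values to be close for a polynomial $m$.

## 4 A Framework for Optimizing over Relations

Fix a finite alphabet $\Sigma$ with $L=\log_2|\Sigma|\ge1$. A *labeling of rank $r$* of a finite set $\Omega$ assigns a symbol of $\Sigma$ to every sequence of at most $r$ elements of $\Omega$. Repetitions and the empty sequence are included, so a labeling of rank $0$ is a single symbol. For $\omega\in\Omega^n$, a labeling $a$ induces the labeling of $[n]$ given by

$$a_\omega(i_1,\dots,i_j)=a(\omega_{i_1},\dots,\omega_{i_j}).$$

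Let $X$ be a finite set of *types*. A *payoff* of rank $r$ and arity $n$ on $X$ is a function $f(x,a)\in[0,1]$, where $x\in X^n$ and $a$ is a rank-$r$ labeling of $[n]$. For $x\in X^k$, the *restriction* $f^x$ is the payoff on the type set $[k]$ defined by $f^x(i,a)=f(x_i,a)$. We write $P_x$ for the empirical distribution of $x$.

A *model* $M=(\Omega,\mu,\tau,a)$ consists of a finite probability space $(\Omega,\mu)$, a type map $\tau:\Omega\to X$, and a labeling $a$ of $\Omega$. It is a model *over $P$* if $\tau$ has distribution $P$. We set

$$f(M)=\mathbb E_{\omega\sim\mu^n}f(\tau(\omega),a_\omega),\qquad V_f(P)=\sup_{M\text{ over }P}f(M).$$

Averaging $f$ over permutations of $[n]$ does not change $f(M)$. When working with models, we therefore assume that $\omega\mapsto f(\tau(\omega),a_\omega)$ is symmetric.

The key operation is adding a new point $*$ to $\Omega$. A sequence of length at most $r$ that contains $*$ is determined by two things: the binary string marking the positions of $*$, and the remaining sequence of at most $r-1$ old points. The new labels can therefore be stored as a labeling $b$ of $\Omega$ of rank $r-1$. Its alphabet is $\Sigma'=\Sigma^{2^{r+1}-1}$, with one coordinate for each binary string of length at most $r$. We write $a\oplus b$ for the resulting labeling of $\Omega\cup\{*\}$.

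This operation commutes with sampling:

$$(a\oplus b)_{(\omega,*)}=a_\omega\oplus b_\omega. \tag{1}$$

A new point can also copy an old point $u$. Substituting $u$ for $*$ defines a labeling $b^u$ such that, for all $\omega$,

$$a_{(\omega,u)}=a_\omega\oplus b^u_\omega. \tag{2}$$

## 5 Algorithms and Analyses

All three problems reduce to one statement about moving solutions from a sample to its population. We prove it first and then apply it. For $r\ge0$, put

$$\alpha_r=\frac1{2\cdot r!},\qquad \delta_r(m)=n^{r-1/2}\,L^{(r+1)/2}\,(\ln 3m)^r\,m^{-\alpha_r}.$$

We track two payoffs at once, because the applications involve both an acceptance probability and an editing cost.

**Theorem 1.** *Let $r\ge1$. Let $f_1,f_2$ be payoffs of rank $r$ on $X$ with arities $n_1,n_2\le n$, and let $D$ be a distribution on $X$. There is a function $\Delta:X^m\to[0,\infty)$ with*

$$\mathbb E_{x\sim D^m}\Delta(x)\le C_r\,\delta_r(m)$$

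*such that, for every $x$ and every model $M$ over $P_x$, some model $M'$ over $D$ satisfies*

$$f_j(M')\ge f_j(M)-n_j\Delta(x)\qquad(j=1,2).$$

The proof is an induction on the rank, carried out together with the following claim.

**Claim 2.** *Fix $r\ge0$, $n$, $\Sigma$ and $k\ge1$. There is a map $H_k$ from payoffs on $[k]$ to $[0,1]$ such that, for every finite $X$, every payoff $f$ of rank $r$ and arity $n$ on $X$, and every distribution $P$,*

$$\Big(\mathbb E_{x\sim P^k}\big(H_k(f^x)-V_f(P)\big)^2\Big)^{1/2}\le C_r\,n\,\delta_r(k).$$

We prove the claim at rank $0$ directly, and deduce it at rank $r\ge1$ from Theorem 1 at rank $r$. We then prove Theorem 1 at rank $r$ from the claim at rank $r-1$. Throughout, we use the Efron–Stein inequality in this form: a function of $k$ independent variables, each of which can change it by at most $c$, has variance at most $kc^2$.

**Proof of Claim 2.** At rank $0$ we have $V_f(P)=\max_{a\in\Sigma}\mathbb E_{y\sim P^n}f(y,a)$, and the required error is $O(\sqrt{nL/k})$. This is trivial for $k<n$. Otherwise, split the sample into $\lfloor k/n\rfloor$ disjoint blocks of size $n$. Average $f(\cdot,a)$ over the blocks and return the largest average. Hoeffding's inequality and a union bound over $\Sigma$ give the stated error.

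For $r\ge1$, let $U_k$ be uniform on $[k]$ and put $H_k(f^x)=V_{f^x}(U_k)$. A model over $U_k$ becomes a model over $P_x$ of the same value when each type $i$ is renamed $x_i$. Theorem 1 therefore gives

$$\mathbb E H_k\le V_f(P)+C_r n\delta_r(k).$$

Conversely, take any model $M$ over $P$, draw $\omega\sim\mu^k$, and put $x=\tau(\omega)$. Consider the model $([k],U_k,\mathrm{id},a_\omega)$. Each tuple of distinct indices has expected payoff $f(M)$ in it. A repeated index occurs with probability at most $\min(1,n^2/k)\le n/\sqrt k$, so $\mathbb EH_k\ge V_f(P)-n/\sqrt k$.

Finally, changing $x_i$ changes $f^x$ only on tuples containing $i$. These have probability at most $n/k$ in every model over $U_k$, so $\operatorname{Var}H_k\le n^2/k$. Since $k^{-1/2}\le\delta_r(k)$, the claim follows. ∎

We now fix the data of Theorem 1 and define the value of inserting a point. Let $M=(\Omega,\mu,\tau,a)$ be a model and let $z\in X$. For $j=1,2$, set

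$$g^j_{M,z}(\omega,b)=f_j\big((\tau(\omega),z),\ a_\omega\oplus b\big),\qquad\omega\in\Omega^{n_j-1}.$$

This is a payoff of rank $r-1$ with alphabet $\Sigma'$, and its type set is $\Omega$. We regard it as having arity $n$ by adding arguments that it ignores. For $\lambda\in[0,1]$, put

$$g_{M,\lambda,z}=\lambda g^1_{M,z}+(1-\lambda)g^2_{M,z},\qquad \varphi_{M,\lambda}(z)=V_{g_{M,\lambda,z}}(\mu).$$

Thus $\varphi_{M,\lambda}(z)$ is the best payoff available to a new point of type $z$. If its mean under $D$ is nearly as large as its mean under $P$, then weight can be moved from $P$ to $D$ at little cost.

**Lemma 3.** *Let $Q_t=(1-t)P+tD$ with $0\le t<1$, let $M$ be a model over $Q_t$, and let $0<s\le1-t$. Suppose that $\mathbb E_P\varphi_{M,\lambda}-\mathbb E_D\varphi_{M,\lambda}\le\Delta_0$ for all $\lambda$. Then some model $M'$ over $Q_{t+s}$ satisfies*

$$f_j(M')\ge f_j(M)-n_js\Delta_0-(3^n+n)s^2\qquad(j=1,2).$$

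**Proof.** We first choose the weight to remove. On the support of $\mu$, define

$$\nu(u)=\mu(u)\,\frac{P(\tau(u))}{Q_t(\tau(u))}.$$

This is a probability distribution with type distribution $P$, and $s\nu\le\mu$. Let

$$c_j=\mathbb E_{u\sim\nu}\,\mathbb E_{\omega\sim\mu^{n_j-1}}f_j\big(\tau(\omega,u),a_{(\omega,u)}\big).$$

By (2), the inner expectation is the value of $g^j_{M,\tau(u)}$ on the model $(\Omega,\mu,\mathrm{id},b^u)$. Hence

$$\lambda c_1+(1-\lambda)c_2\le\mathbb E_P\varphi_{M,\lambda}\le\mathbb E_D\varphi_{M,\lambda}+\Delta_0. \tag{3}$$

Next we choose the points to insert. Consider the finitely supported distributions on pairs $(z,B)$ in which $z$ has distribution $D$ and $B$ is a rank-$(r-1)$ model over $\mu$. The vectors

$$\big(\mathbb E\,g^1_{M,z}(B),\ \mathbb E\,g^2_{M,z}(B)\big)$$

form a convex subset of $[0,1]^2$. Its supremum in the direction $(\lambda,1-\lambda)$ is $\mathbb E_D\varphi_{M,\lambda}$. By (3) and the minimax theorem, there are finitely many pairs $(z_e,B_e)$, $e\in E$, with probabilities $w_e$, such that $z_e$ has distribution $D$ and

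$$\sum_e w_e\,g^j_{M,z_e}(B_e)\ge c_j-\Delta_0-s\qquad(j=1,2). \tag{4}$$

Write $B_e=(\Omega_e,\mu_e,\pi_e,b_e)$, where $\pi_e:\Omega_e\to\Omega$. We place these models on one finite space $\tilde\Omega$. Draw $u\sim\mu$, and then independently draw each $u_e$ from $\mu_e$ conditioned on $\pi_e(u_e)=u$. Let $\tilde\mu$ be the law of $(u,(u_e)_e)$, and define $\tilde\nu$ in the same way starting from $u\sim\nu$. The type map $\tau$ and the labelings $a$ and $b_e$ pull back to $\tilde\Omega$ through the coordinate projections. None of the values above changes.

Let $M'$ have point set $\tilde\Omega\sqcup E$ and measure $\tilde\mu+s(w-\tilde\nu)$. Give $e$ the type $z_e$, and label $\tilde\Omega\cup\{e\}$ by $a\oplus b_e$. Sequences containing two different elements of $E$ are labeled arbitrarily. This is a model over $Q_{t+s}$.

The value $f_j(M')$ is a symmetric multilinear form in $n_j$ copies of the measure. Expanding in $s$ and using (1) gives

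$$f_j(M')=f_j(M)+n_js\Big(\sum_e w_e\,g^j_{M,z_e}(B_e)-c_j\Big)+R_j.$$

Here $|R_j|\le\sum_{i\ge2}\binom ni(2s)^i\le3^ns^2$. Substituting (4) completes the proof. ∎

It remains to show that the functions $\varphi_{M,\lambda}$ generalize from the sample, even though $M$ depends on the sample. We use a standard change-of-measure bound. Below, $\sigma_1,\dots,\sigma_m$ are independent uniform signs.

**Lemma 4.** *Let $\pi$ be a distribution on a finite set, and let $\psi_1,\dots,\psi_m$ be real functions on that set. Suppose that every distribution $Q$ in a family $\mathcal Q$ satisfies $Q\le e^\kappa\pi$, and $\mathbb E_Q\psi_i^2\le v^2$ for all $i$. Then*

$$\mathbb E_\sigma\sup_{Q\in\mathcal Q}\Big|\frac1m\sum_i\sigma_i\,\mathbb E_Q\psi_i\Big|\le v\sqrt{\frac{2(\kappa+1)}m}.$$

**Proof.** For $\beta>0$, let $W_\pm=\pm\beta\sum_i\sigma_i\psi_i-\frac{\beta^2}2\sum_i\psi_i^2$. At every point, $\mathbb E_\sigma e^{W_\pm}\le1$. By Jensen's inequality,

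$$\mathbb E_QW_\pm\le\ln\mathbb E_Qe^{W_\pm}\le\kappa+\ln\mathbb E_\pi\big(e^{W_+}+e^{W_-}\big).$$

The right side does not depend on $Q$, and its expectation over $\sigma$ is at most $\kappa+\ln2$. The quantity in the lemma is therefore at most $\beta v^2/2+(\kappa+1)/(\beta m)$. Optimize over $\beta$. ∎

**Lemma 5.** *Assume Claim 2 at rank $r-1$. Let*

$$\Delta_0(x)=\sup\big|\mathbb E_{P_x}\varphi_{M,\lambda}-\mathbb E_D\varphi_{M,\lambda}\big|,$$

*where the supremum is over $\lambda,t\in[0,1]$ and all models $M$ over $(1-t)P_x+tD$. Then $\mathbb E_{x\sim D^m}\Delta_0(x)\le C_r\delta_r(m)$.*

**Proof.** *Symmetrization.* Draw an independent sample $x'\sim D^m$ and put $R=(D+P_x+P_{x'})/3$. Let $\mathcal M(R)$ be the set of models whose type distribution is at most $3R$ pointwise. It contains every model in the definition of $\Delta_0(x)$, so Jensen's inequality gives

$$\mathbb E\Delta_0\le\mathbb E_{x,x'}\sup_{M\in\mathcal M(R),\,\lambda}\Big|\frac1m\sum_i\big(\varphi_{M,\lambda}(x_i)-\varphi_{M,\lambda}(x_i')\big)\Big|.$$

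Exchanging $x_i$ with $x_i'$ preserves both $R$ and the joint law, so we may insert random signs. It then suffices to prove, for every fixed distribution $R$ and all fixed $z_1,\dots,z_m\in X$, that

$$\mathbb E_\sigma\sup_{M\in\mathcal M(R),\,\lambda}\Big|\frac1m\sum_i\sigma_i\varphi_{M,\lambda}(z_i)\Big|\le C_r\delta_r(m). \tag{5}$$

The function $\varphi_{M,\lambda}$ is $1$-Lipschitz in $\lambda$. At a cost of $1/m$, we restrict $\lambda$ to the $m+1$ multiples of $1/m$ in $[0,1]$.

*Approximation by small pieces.* Draw $\omega\sim\mu^k$ from $M$, and let $Z_k=(\tau(\omega),a_\omega,\lambda)$. The restriction of $g_{M,\lambda,z}$ to $\omega$ is determined by $Z_k$ and $z$. Applying $H_k$ to this restriction thus defines a function $h_k(Z_k,z)$ that is the same for all models. By Claim 2 at rank $r-1$, for $k\le m$,

$$\Big(\mathbb E\big(h_k(Z_k,z)-\varphi_{M,\lambda}(z)\big)^2\Big)^{1/2}\le Ak^{-\alpha}, \tag{6}$$

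where $\alpha=\alpha_{r-1}$ and $A=C_rn^{r-1/2}L^{r/2}(\ln3m)^{r-1}\ge1$.

Let $\pi_k$ be the product of $R^k$, the uniform distribution on labelings of $[k]$, and the uniform distribution on the values of $\lambda$. There are at most $|\Sigma|^{(r+1)k^r}$ labelings. Hence, for every $M\in\mathcal M(R)$ and every $\lambda$, the law of $Z_k$ is at most $e^{\kappa_k}\pi_k$, where

$$\kappa_k=k\ln3+(r+1)k^rL+\ln(m+1).$$

*Chaining.* Let $K$ be the largest power of two with $K^r\le m$. For $k=1,2,4,\dots,K$, define

$$\psi_{k,i}=h_k(Z_k,z_i)-h_{k/2}(Z_{k/2},z_i).$$

Here $Z_{k/2}$ is the restriction of $Z_k$ to its first half, and $h_{1/2}=0$. By (6), the root mean square of $\psi_{k,i}$ is at most $3Ak^{-\alpha}$. The sum over $k$ telescopes, and $\alpha/r=\alpha_r$, so

$$\Big|\varphi_{M,\lambda}(z_i)-\sum_k\mathbb E\psi_{k,i}\Big|\le AK^{-\alpha}\le2Am^{-\alpha_r}.$$

Apply Lemma 4 at each level. The left side of (5) is at most

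$$\frac1m+2Am^{-\alpha_r}+C_rA\sum_k\left(k^{r/2-\alpha}\sqrt{\frac Lm}+k^{-\alpha}\sqrt{\frac{\ln3m}m}\right).$$

Since $r/2\ge\alpha$ and $k^r\le m$, the first term in parentheses is at most $\sqrt L\,m^{-\alpha_r}$. There are $O(\ln3m)$ levels, and the second terms form a geometric series. The total is at most $C_rA\sqrt L\,(\ln3m)\,m^{-\alpha_r}$, which proves (5). ∎

**Proof of Theorem 1.** Put $\Delta=\Delta_0+1/m$, with $\Delta_0$ as in Lemma 5. Starting from $M$, apply Lemma 3 a total of $T$ times, with $P=P_x$ and $s=1/T$. The result is a model over $D$, and the loss in $f_j$ is at most $n_j\Delta_0(x)+(3^n+n)/T$. For large $T$ this is at most $n_j\Delta(x)$. Lemma 5 bounds $\mathbb E\Delta$, which completes the induction. ∎

The applications concern finite populations. For a payoff $f$ on $[N]$ and a labeling $a$ of $[N]$, let $f[a]$ be the average of $f(i,a_i)$ over tuples $i$ of distinct elements. In the same way, $f^x[a]$ is defined for $x\in[N]^m$ and a labeling $a$ of $[m]$.

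**Corollary 6.** *Let $r\ge1$ and $n\le m\le N$. Let $f_1,f_2$ be rank-$r$ payoffs on $[N]$ with arities $n_1,n_2\le n$, and let $x$ be uniform in $[N]^m$.*

*(a) There is $\Delta'(x)\ge0$ with $\mathbb E\Delta'\le C_r\delta_r(m)$ such that, for every labeling $a$ of $[m]$, some labeling $a'$ of $[N]$ satisfies $f_j[a']\ge f_j^x[a]-n_j\Delta'(x)$ for $j=1,2$.*

*(b) Every fixed labeling $a$ of $[N]$ satisfies $\mathbb E\big|f^x_j[a_x]-f_j[a]\big|\le2n_j\delta_r(m)$ for $j=1,2$.*

**Proof.** Both $n/m$ and $m^{-1/2}$ are at most $\delta_r(m)$.

For (a), give $i\in[m]$ the weight $1/m$ and the type $x_i$. Together with $a$, this is a model over $P_x$ whose values are at least $f_j^x[a]-n_j^2/m$. Theorem 1 turns it into a model $M'$ over the uniform distribution on $[N]$.

Independently for each $v\in[N]$, draw a point of $M'$ conditioned on having type $v$. Let $a'$ be the labeling that these points induce. The points indexed by a random tuple of distinct vertices are distributed as independent draws from $M'$ conditioned on distinct types. Hence $\mathbb Ef_j[a']\ge f_j(M')-n_j^2/N$.

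Changing one point changes $f_j[a']$ by at most $n_j/N$. By Chebyshev's inequality, with probability at least $1/2$ both values are within $2n_j/\sqrt N$ of their means. We may therefore take $\Delta'=\Delta+2n/m+2/\sqrt m$.

For (b), the mean of $f_j^x[a_x]$ is within $n_j^2/N$ of $f_j[a]$, and its variance is at most $n_j^2/m$. ∎

### 5.1 Distance Estimation and Nondeterministic Testing

One algorithm solves both problems. Fix $\Sigma_1\subseteq\Sigma$. For a labeling $a$, let $\Gamma(a)$ be the $r$-graph of those $r$-sets that have an ordering with label in $\Sigma_1$. An *$\varepsilon$-verifier* for $\mathcal P$ is a rank-$r$ payoff $T$ of arity $q\ge r$ on $[N]$ with two properties.

1. Every $G\in\mathcal P$ equals $\Gamma(a)$ for some $a$ with $T[a]\ge2/3$.
2. If $\operatorname{dist}(\Gamma(a),\mathcal P)>\varepsilon$, then $T[a]\le1/3$.

This formalizes a nondeterministic tester whose colors are $\Sigma$. An ordinary tester is the case $\Sigma=\{0,1\}$ and $\Sigma_1=\{1\}$, with $T(x,a)$ equal to its probability of accepting $\Gamma(a)$.

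> **Procedure** EstimateDistance$(G,T,m)$
>
> 1. If $N<m$, read $G$ and return $\operatorname{dist}(G,\mathcal P)$.
> 2. Draw $x$ uniformly from $[N]^m$ and read $G_x$.
> 3. Return the minimum of $\operatorname{dist}(\Gamma(a),G_x)$ over labelings $a$ of $[m]$ with $T^x[a]\ge1/2$. Return $1$ if there is no such labeling.

**Theorem 7.** *Let $r\ge2$, and suppose that $\mathcal P$ has an $\varepsilon$-verifier of arity $q$ with alphabet $\Sigma$. For some*

$$m=\tilde O\Big(\big(q^{2r-1}L^{r+1}\max(q,1/\varepsilon)^2\big)^{r!}\Big),$$

*the procedure estimates $\operatorname{dist}(G,\mathcal P)$ within $2\varepsilon$ with probability at least $2/3$, for every $G$. In particular, an $\varepsilon$-tester for graphs with $q$ vertices gives $m=\tilde O(q^{10}+q^6/\varepsilon^4)$.*

**Proof.** Set $n=q$. Choose $m\ge q$ so that $\delta_r(m)\le c_r\min(1/q,\varepsilon)$, where $c_r>0$ is a sufficiently small constant. The stated bound permits this choice, and we may assume that $N\ge m$.

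Let $f_1=T$. Let $f_2(y,a)$, of arity $r$, indicate that $\Gamma(a)=G_y$. For labelings of $[N]$ and of $[m]$, respectively,

$$f_2[a]=1-\operatorname{dist}(\Gamma(a),G),\qquad f_2^x[a]=1-\operatorname{dist}(\Gamma(a),G_x).$$

Write $d=\operatorname{dist}(G,\mathcal P)$, and let $\hat d$ be the output.

Take a labeling $a$ with $T[a]\ge2/3$ for which $\Gamma(a)$ is a nearest member of $\mathcal P$. By Corollary 6(b) and Markov's inequality, with probability at least $5/6$ we have $T^x[a_x]\ge1/2$ and $f_2^x[a_x]\ge1-d-\varepsilon$. On this event, $\hat d\le d+\varepsilon$.

Also with probability at least $5/6$, we have $\Delta'(x)<\min(1/(6q),\varepsilon/r)$. When both events hold, apply Corollary 6(a) to the minimizer in Step 3. It gives a labeling $a'$ of $[N]$ with

$$T[a']>1/3,\qquad\operatorname{dist}(\Gamma(a'),G)\le\hat d+\varepsilon.$$

The first inequality forces $\operatorname{dist}(\Gamma(a'),\mathcal P)\le\varepsilon$. Hence $d\le\hat d+2\varepsilon$. ∎

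The procedure reads at most $m^r$ entries of $G$. Consequently, every graph property testable with $\operatorname{poly}(1/\varepsilon)$ queries is estimable with $\operatorname{poly}(1/\varepsilon)$ queries. The proof also shows that accepting when $\hat d\le\varepsilon$ gives a $3\varepsilon$-test that needs no certificate.

### 5.2 Adaptive Edge Corruption

The algorithm here is the subsampling filter of Blanc et al. (2022), applied to vertices. It requests $m$ vertices and runs the original test on a random $n$ of them. The two adversaries have exactly the same budget.

**Theorem 8.** *Let $2\le r\le n<m\le N$. For every $G$, $\mathcal A$, $\eta$ and test $f$,*

$$|\mathrm{Ad}_m-\mathrm{Obl}|\le C_r\,n^{2r-1/2}\,(\ln3m)^r\,m^{-1/(2\cdot r!)}.$$

*For graphs, $m=\tilde O(n^{14}/\varepsilon^4)$ makes the difference at most $\varepsilon$.*

**Proof.** We first note that a small excess in cost can be repaired. Suppose that an edit set on $m'\ge m$ vertices has density at most $\eta+\gamma$. Dropping at most $\gamma\binom{m'}r+1$ edits brings it within budget. A random $n$-set contains a dropped edit with probability at most $n^r(\gamma+1/m)$, which bounds the change in acceptance probability.

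Use binary labels, with $\Gamma(a)$ marking the proposed edits. Define payoffs of arities $n$ and $r$ by

$$f_1(y,a)=f\big(y,\ G_y\triangle(\Gamma(a)\cap\mathcal A_y)\big),\qquad f_2(y,a)=\mathbf 1\big\{\Gamma(a)\cap\mathcal A_y=\emptyset\big\}.$$

Their averages are the acceptance probability and one minus the density of the edits.

Apply Corollary 6(a) to the adaptive adversary's optimal edits, and repair the resulting edits of the population. Taking expectations gives

$$\mathrm{Obl}\ge\mathrm{Ad}_m-(n+rn^r)\,\mathbb E\Delta'-n^r/m.$$

Next apply Corollary 6(b) to the oblivious adversary's optimal edits, and repair the induced edits of the sample. This gives

$$\mathrm{Ad}_m\ge\mathrm{Obl}-2(n+rn^r)\,\delta_r(m)-n^r/m.$$

Both errors are at most $C_rn^r\delta_r(m)$, with $L=1$. ∎

### 5.3 Comparison to Previous Work

The table compares our results with the strongest general results known to us. Our contribution concerns rank two and above. Rank one, where the subsampling results of Section 2 apply, serves here as a step of the induction.

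| Problem | Previous work | This paper |
|---|---|---|
| Estimation, hereditary graph properties | exponential loss (Gishboliner et al., 2023) | $\tilde O(q^{10}+q^6/\varepsilon^4)$ vertices |
| Estimation, all graph properties | doubly exponential loss (Gishboliner et al., 2023) | $\tilde O(q^{10}+q^6/\varepsilon^4)$ vertices |
| Estimation, $r$-graphs | finite loss, by hypergraph regularity (Joos et al., 2017) | polynomial loss for each $r$ |
| Nondeterministic graph testing | triply exponential loss (Karpinski and Markó, 2014) | polynomial loss |
| Adaptive corruption | polynomial loss for independent points (Blanc and Valiant, 2025) | polynomial loss for edges and hyperedges |

## 6 A Matching Lower Bound

With vertex labels and a fixed arity and alphabet, the error of subsampling is $O(m^{-1/2})$ (Bei and Wu, 2026). Our rate for edge labels is $m^{-1/4}$, up to logarithmic factors. We now show that the slower rate is necessary, already for tests on three vertices.

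**Theorem 9.** *There is an absolute constant $C$ with the following property. For every $\eta\in(0,1]$ and all sufficiently large $m$, there are a graph on $N\ge m$ vertices, with all pairs editable, and a test on $n=3$ vertices such that*

$$\mathrm{Ad}_m-\mathrm{Obl}\ge m^{-1/4}(\ln m)^{-C}.$$

In the construction, some vertices make claims about the bits of a table with roughly $\sqrt m$ rows and columns. The population contains contradictory claims about every bit, whereas most sampled claims can be made true simultaneously. Edge labels let each claim supply a proof, which is checked with an advantage of roughly $m^{-1/4}$.

We use two published results, identifying bits with signs where convenient.

- **Codes** (Spielman, 1996). For every $h$ there is a binary code with $h$ message bits, length $\ell=O(h)$, relative distance at least an absolute constant $c_1>0$, and an encoding circuit of size $O(h)$. Each codeword begins with its message.
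- **Assignment testers** (Dinur, 2007, building on Ben-Sasson and Sudan, 2008). We state this result after the standard translation of constraints into clauses. For every satisfiable circuit of size $S$ there is a 3-CNF formula with at most $S(\log S)^{O(1)}$ clauses, on the circuit's inputs and auxiliary variables. Every accepted input extends to a satisfying assignment. If an input has relative distance $\delta$ from the accepted inputs, then every extension violates at least a $c_2\delta$ fraction of the clauses, where $c_2>0$ is an absolute constant.

**Lemma 10.** *There is $c>0$ such that, for all large $h$, the following objects exist: integers $h\le\ell\le k\le h(\log h)^{O(1)}$; a map $\mathrm{Enc}:\{0,1\}^h\to\{\pm1\}^\ell$; and, for each $(i,s)\in[h]\times\{0,1\}$, a matrix $A_{is}\in\mathbb R^{k\times k}$ with columns of norm at most $1$, a vector $b_{is}$ of norm at most $\sqrt k$, and a number $\rho_{is}\le2\sqrt k$. With*

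$$\mathrm{opt}_{is}(w)=\max\big\{\|A_{is}y+b_{is}\|_2:\ y\in\{\pm1\}^k,\ (y_1,\dots,y_\ell)=w\big\},$$

*they satisfy two conditions.*

*(a) Always $\mathrm{opt}_{is}(w)\le\rho_{is}$, with equality if $w=\mathrm{Enc}(\theta)$ and $\theta_i=s$.*

*(b) If $w^0$ and $w^1$ differ in at most $c\ell$ places, then $\mathrm{opt}_{is}(w^s)\le\rho_{is}-c\ell/\sqrt k$ for some $s\in\{0,1\}$.*

**Proof.** Let $\mathrm{Enc}$ be the code above. Apply the assignment tester to the circuit that accepts $u\in\{\pm1\}^\ell$ exactly when $u$ is a codeword whose $i$th message bit is $s$. By repeating the formula, assume that it has $J\ge\ell$ clauses.

We convert the formula to equations, treating $+1$ as true. For a clause with literals $p_1,p_2,p_3$, introduce two new variables $v,v'$. Write the $15$ equations saying that the six signs $p_1,p_2,p_3,v,v',-1$ are pairwise different. At most $9$ of them can hold, and some choice of $v,v'$ attains $9$ exactly when the clause is satisfied. Finally, add the equations $w_j=u_j$ for $j\le\ell$.

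At most $K_{is}=9J+\ell$ equations hold, and this number is attained when $w$ is an accepted codeword. Suppose that more than $K_{is}-c\ell$ hold. Then $u$ is within distance $c\ell$ of $w$, and less than a $c$ fraction of the clauses is violated. So $w$ is within $(c+c/c_2)\ell$ of a codeword with bit $s$. Choose $c$ with $3c+2c/c_2<c_1$. By the distance of the code, this cannot happen for both $(w^0,0)$ and $(w^1,1)$ in (b).

Each equation corresponds to an affine form, a sum or difference of two signs, whose square is $4$ if the equation holds and $0$ otherwise. Collect these forms in a vector $Bz+b_{is}$, where $z$ lists all the variables. Its squared norm is four times the number of satisfied equations.

Let $k$ be twice the largest number of equations over all $(i,s)$. Assign one coordinate of $y$ to each occurrence of a variable. The first $\ell$ coordinates go to the unique occurrences of $w_1,\dots,w_\ell$. Set each variable equal to the average of its coordinates, and pad with zeros. This writes $Bz$ as $A_{is}y$, where each column of $A_{is}$ has $\ell_1$-norm at most $1$. The entries of $b_{is}$ lie in $\{0,\pm1\}$.

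By convexity, fractional values of the auxiliary variables do not increase the maximum norm. Thus (a) holds with $\rho_{is}=2\sqrt{K_{is}}$. Condition (b) follows from $2\sqrt{K_{is}-c\ell}\le2\sqrt{K_{is}}-c\ell/\sqrt k$. ∎

**Proof of Theorem 9.** Apply Lemma 10 with $h=\lceil\sqrt{48m/c}\,\rceil$. Put $c_0=\sqrt{2/\pi}$ and $\xi=k^{-3}$.

*The population.* We need a finitely supported distribution $\nu$ on $\mathbb R^k$, with rational probabilities, such that

$$\big|\mathbb E_{g\sim\nu}|\langle g,v\rangle|-c_0\|v\|\big|\le\xi\|v\|\qquad\text{for all }v. \tag{7}$$

We also require $|\langle g,v\rangle|\le\Lambda\|v\|$ on its support whenever $v$ is a coordinate vector, a column of some $A_{is}$, or some $b_{is}$. Here $\Lambda=O(\sqrt{\ln k})$. There are $O(k^2)$ such vectors, so a standard Gaussian meets all these bounds, with $\Lambda/2$ in place of $\Lambda$, except with probability $k^{-10}$. Replace it by zero on the exceptional event, round to a fine grid, and approximate the probabilities by rationals. The Cauchy–Schwarz inequality gives (7).

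Fix a rational $p\in[\eta/7,\eta/6]$. The population graph is empty, and each of the following kinds makes up a $p$ fraction of its vertices:

- *claims*, with a uniform type $(t,i,s)\in[k]\times[h]\times\{0,1\}$;
- *positions*, with a uniform type $j\in[k]$;
- *probes*, with a type $g\sim\nu$.

The remaining vertices are inactive. We may take $N$ arbitrarily large.

*The test.* Suppose that the three vertices are a claim, a position and a probe, in that order. Let $y,y',y''\in\{\pm1\}$ record whether the claim–position, claim–probe and position–probe edges are present. Define

$$\psi=y'\Big(y\,\langle g,A_{is}e_j\rangle+\frac{\langle g,b_{is}\rangle}k\Big)+\mathbf 1\{j\le\ell\}\,y''y\,g_t.$$

Then $|\psi|\le3\Lambda$. The test accepts such a triple with probability $1/2+\psi/(6\Lambda)$, and any other triple with probability $1/2$. Expectations of $\psi$ below are conditional on this pattern of kinds. Put

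$$I=\frac{\mathbb E_{i,s}\,\rho_{is}}k+\frac\ell{k^{3/2}}\le\frac3{\sqrt k},\qquad\gamma=\frac{c\ell}{4k^{3/2}}.$$

*The oblivious adversary.* Choosing one random representative of each type preserves $\mathbb E\psi$ on average. For an upper bound, we may therefore ignore the budget and assume that edges depend only on types.

Let $w^{tis}\in\{\pm1\}^\ell$ list the edges from claim $(t,i,s)$ to the first $\ell$ positions. For $j\le\ell$, define $\bar w_j\in[-1,1]^k$ by $\bar w_j(t)=\mathbb E_{i,s}\,w_j^{tis}$. Average the first term of $\psi$ over positions and the second over claims. Then (7) gives

$$\mathbb E\psi\le(c_0+\xi)\Big(\frac{\mathbb E_{t,i,s}\,\mathrm{opt}_{is}(w^{tis})}k+\frac1{k^2}\sum_{j\le\ell}\|\bar w_j\|\Big).$$

Each term in parentheses is at most the corresponding term of $I$.

Call a cell $(t,i)$ *split* if $w^{ti0}$ and $w^{ti1}$ differ in more than $c\ell$ places. If at most half of the cells are split, then at least a quarter of the claims suffer the loss in Lemma 10(b). The first term then falls short by at least $\gamma$.

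Otherwise, the average of $|\bar w_j(t)|$ over $j$ and $t$ is at most $1-c/2$. By Jensen's inequality, the average of $\|\bar w_j\|$ is at most $\sqrt{k(1-c/2)}\le(1-c/4)\sqrt k$. The second term then falls short by at least $\gamma$. In both cases,

$$\mathbb E\psi\le(c_0+\xi)(I-\gamma). \tag{8}$$

*The adaptive adversary.* Form a table $\theta\in\{0,1\}^{k\times h}$. Fill each cell with the bit of the first sampled claim about it, or with a uniform random bit if there is no such claim. The table is uniform and independent of the cells of the sampled claims. Write $\theta_t$ for its row $t$.

For a claim $(t,i,s)$, choose $Y\in\{\pm1\}^k$ attaining $\mathrm{opt}_{is}(\mathrm{Enc}(\theta_t))$. For $j\le\ell$, let $v_j=(\mathrm{Enc}(\theta_t)_j)_{t\in[k]}$. Set the edges by

$$y=Y_j,\qquad y'=\operatorname{sign}\langle g,A_{is}Y+b_{is}\rangle,\qquad y''=\operatorname{sign}\langle g,v_j\rangle.$$

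Ties are broken arbitrarily, and $y''$ is arbitrary for $j>\ell$.

Given the claims and the table, the first term of $\psi$ has nonnegative mean. That mean is at least $(c_0-\xi)\rho_{is}/k$ if the tested claim is alone in its cell. Whatever its type, the claim is alone with probability at least $1-m/(kh)$.

In the second term, $t$ is uniform and independent of $\theta$. For $j\le\ell$, averaging over $t$ gives $|\langle g,v_j\rangle|/k$, where $\|v_j\|=\sqrt k$. Altogether,

$$\mathbb E\psi\ge(c_0-\xi)\Big(1-\frac m{kh}\Big)I. \tag{9}$$

This strategy edits only pairs of active vertices. At most $\eta m$ sampled vertices are active, except with probability $e^{-\Omega(\eta m)}$. On the exceptional event the adversary makes no edits, so it always respects the budget.

*The gap.* Since $m\le ch\ell/48$, we have $Im/(kh)\le\gamma/4$. For large $m$, the right side of (9) therefore exceeds that of (8) by at least $c_0\gamma/2$. It follows that

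$$\mathrm{Ad}_m-\mathrm{Obl}\ge\frac{p^3c_0\gamma}{12\Lambda}-e^{-\Omega(\eta m)}-O(1/N).$$

Finally, $\gamma\ge h^{-1/2}(\log h)^{-O(1)}$ and $h=\Theta(\sqrt m)$. Taking $N$ large proves the theorem. ∎

## 7 Conclusion

For dense graphs, and for hypergraphs of fixed uniformity, estimating the error of the best hypothesis in a class needs only polynomially more samples than testing whether that error is zero. The same polynomial relationship holds between deterministic and nondeterministic testing, and between adaptive and oblivious corruption. All three results come from one observation: inserting a vertex into a solution is an optimization problem of lower rank.

The results concern sample size. Our estimator searches over labelings, so its running time is exponential in a polynomial of $q$ and $1/\varepsilon$. We do not claim that the exponent $10$ of $q$ is optimal, or that the exponents must grow factorially with $r$. Theorem 9 settles the dependence on accuracy for edge corruption in graphs, but its test uses vertex attributes, and it gives no lower bound for distance estimation. The smallest possible exponent for that problem remains to be determined.
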